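# Weak convergence of Mann iterates and ergodic means of G-nonexpansive mappings on a convex graph, from any point joined to a fixed point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a uniformly convex Banach space with a Fréchet differentiable norm. Let $G$ be a directed graph on a closed convex subset of $X$ whose edge set is convex and contains all loops, and let $T$ be $G$-nonexpansive. Suppose that the starting point is joined to a fixed point by a path whose edges may point in either direction. We prove that the Cesàro means of the iterates of $T$ converge weakly, and so do the Mann iterates with $\sum t_n(1-t_n)=\infty$. The limits are fixed points if $T$ is continuous. The graph need not be transitive, symmetric or closed, it need not have the Property G, and $T$ need not be Lipschitz. The complete graph gives the theorems of Baillon, Bruck and Reich.

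In Hilbert spaces we obtain a Mann theorem for $G$-$\kappa$-strictly pseudocontractive mappings. We also study the intermixed method for edge-preserving mappings that are uniformly continuous on bounded sets and have common fixed points. For viscosity weights $\alpha_n\to0$, it converges weakly for all such data on all connected convex graphs exactly when $\sum\alpha_n<\infty$.

**MSC:** 47H09; 47H10; 47H25; 47J26

**Keywords:** $G$-nonexpansive mapping; $G$-$\kappa$-strictly pseudocontractive mapping; Mann iteration; Nonlinear ergodic theorem; Intermixed method

## 1 Introduction

Throughout, $X$ is a real uniformly convex Banach space with a Fréchet differentiable norm, such as a Hilbert space or $L^p$ with $1<p<\infty$. The set $\zeta\subseteq X$ is nonempty, closed and convex, and $F(T)$ is the fixed-point set of $T:\zeta\to\zeta$.

Two theorems describe the iteration of a nonexpansive mapping $T$ with $F(T)\neq\emptyset$. The first, due to Baillon [2] in Hilbert spaces and to Bruck [5] and Reich [14] in general, says that the means $\frac1n\sum_{i<n}T^ix_0$ converge weakly to a fixed point. The second, due to Reich [14], says the same of the Mann iterates

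$$x_{n+1}=(1-t_n)x_n+t_nTx_n,\qquad t_n\in[0,1],\quad \sum_n t_n(1-t_n)=\infty. \tag{1}$$

For strictly pseudocontractive mappings, see Browder and Petryshyn [4] and Marino and Xu [13].

Jachymski [11] proposed imposing the metric condition only along the edges of a directed graph $G=(\zeta,E(G))$. We call $G$ a *convex graph* if $E(G)$ is a convex subset of $\zeta\times\zeta$ containing all loops. Two vertices are *joined* if a finite path connects them when directions are ignored. The words *component* and *connected* refer to this relation.

**Definition 1.1** ([16, 18]) A mapping $T:\zeta\to\zeta$ is *edge preserving* if $(Tx,Ty)\in E(G)$ whenever $(x,y)\in E(G)$. Such a mapping is

(i) *$G$-nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ on every edge, and a *$G$-contraction* if this holds with a constant factor less than one;

(ii) *$G$-$\kappa$-strictly pseudocontractive*, where $X$ is a Hilbert space and $0\le\kappa<1$, if on every edge
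$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2.$$

In a Hilbert space, $A:\zeta\to X$ is *$G$-$\alpha$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on every edge.

Many convergence theorems for these mappings assume the *Property G* [18]: if $y_n\rightharpoonup y$ in $\zeta$, then $(y_n,y)\in E(G)$ for infinitely many $n$. Sripattanet and Kangtunyakarn [16] asked how to avoid it. They studied the following version of the intermixed method of Yao, Kang and Li [22].

**Algorithm 1** In a Hilbert space, put $U_i=P_\zeta(I-\lambda_iA_i)$ and $B_i=T_i((1-b)I+b\Lambda_i)$ for $i=1,2$. With $\delta_n+\eta_n+\mu_n=1$, define

$$\begin{cases}x_{n+1}=\delta_nx_n+\eta_nU_1x_n+\mu_nP_\zeta(\alpha_nf(y_n)+(1-\alpha_n)B_1x_n),\\ y_{n+1}=\delta_ny_n+\eta_nU_2y_n+\mu_nP_\zeta(\alpha_ng(x_n)+(1-\alpha_n)B_2y_n).\end{cases}$$

Their strong convergence theorem takes $\alpha_n\to0$ and $\sum\alpha_n=\infty$. It assumes that the convex graph is symmetric and transitive, and that every vertex has an edge to $x_0$. These conditions force $E(G)=\zeta\times\zeta$.

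The Property G, in the form above, has a similar effect. It gives $\|Ty-Tx\|\le\|y-x\|$ for all $y$ near any given $x$, and subdividing segments then shows that $T$ is nonexpansive.

Other results restrict the starting point. In [19, 21] it is adjacent to a fixed point, so that the distance to that point decreases. In [1, 3], and in the ergodic theorem of Shukla and Wiśnicki [15], it is adjacent to its own image in a transitive graph, so that the iterates form a chain. Neither mechanism is available from a general starting point.

**Question 1** Do the mean ergodic theorem and the Mann theorem hold on every convex graph, from every starting point that is joined to a fixed point?

Theorem 3.6 shows that weak convergence always holds, and that the limit is a fixed point when $T$ is continuous. Section 4 shows that convexity, the path and (for the last assertion) continuity cannot be omitted. It also shows that the result does not follow from the classical theorems by equivalent renorming. Viscosity methods behave differently: for every choice of weights with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, Algorithm 1 can diverge on a connected convex graph in the plane (Theorem 3.10).

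The proof follows the images of the individual edges of the path. The length of each edge decreases, and we show that the length of an average of such edges still converges. Averaging many independent copies of one edge orbit produces an almost constant edge vector, which takes the place of the difference of two fixed points in the classical argument.

Several ingredients are borrowed. Approximate affinity and the use of Fréchet differentiability come from [5, 14], and the use of means follows Takahashi [17]. The passage from a convex metric to a norm is known in general form; see [6].

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence and $J$ for the duality mapping of $X$. For each $w\in X$,

$$\|w+h\|^2=\|w\|^2+2\langle h,Jw\rangle+o(\|h\|)\qquad(h\to0). \tag{2}$$

By strict convexity, $\langle w-w',Jw-Jw'\rangle>0$ whenever $w\ne w'$.

A *mean* on a set $\Omega$ is a positive linear functional $\nu$ on $\ell^\infty(\Omega)$ with $\nu(1)=1$. Let $X_\nu$ be the space of bounded functions $V:\Omega\to X$ with the seminorm
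$$\|V\|_\nu=\big(\nu(\|V(\cdot)\|^2)\big)^{1/2}.$$
We do not identify functions at distance zero, because our mappings may be discontinuous.

By reflexivity, $V$ has a *barycenter* $\nu V\in X$, defined by $\langle\nu V,\varphi\rangle=\nu\langle V(\cdot),\varphi\rangle$ for $\varphi\in X^*$. It lies in the closed convex hull of $V(\Omega)$, and $\|\nu V\|\le\|V\|_\nu$. We write $\nu^M$ for the mean on $\Omega^M$ that applies $\nu$ to each variable in turn, the last one first.

**Lemma 2.1** *For $R,\varepsilon>0$ there is $\sigma(R,\varepsilon)>0$ with the following property. For every mean $\nu$, if $\|V\|_\nu,\|V'\|_\nu<R$ and $\|V-V'\|_\nu>\varepsilon$, then*
$$\Big\|\frac{V+V'}2\Big\|_\nu^2\le\frac{\|V\|_\nu^2+\|V'\|_\nu^2}2-\sigma(R,\varepsilon).$$

*Proof* The space $\ell^2(X)$ is uniformly convex [8], so the square of its norm is uniformly convex on bounded sets [20]. This gives one constant $\sigma(R,\varepsilon)$ for all finitely supported means. Every mean is a weak\* limit of a net of finitely supported means. The strict hypotheses hold eventually along the net, and the conclusion passes to the limit. □

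**Lemma 2.2** *Let $V\in X_\nu$, $w=\nu V$ and $\|V-w\|_\nu<R$. Put*
$$V^{[M]}(\omega_1,\dots,\omega_M)=\frac1M\sum_{i=1}^MV(\omega_i).$$
*If $M=2^j$ and $j\sigma(R,\varepsilon)\ge R^2$, then $\|V^{[M]}-w\|_{\nu^M}\le\varepsilon$.*

*Proof* Let $r_M=\|V^{[M]}-w\|_{\nu^M}$. On $\Omega^M\times\Omega^M$, the function $V^{[2M]}-w$ is the average of
$$P(\omega,\omega')=V^{[M]}(\omega)-w\quad\text{and}\quad P'(\omega,\omega')=V^{[M]}(\omega')-w.$$
Both have seminorm $r_M$, so $r_{2M}\le r_M$. The barycenter of $P-P'$ in the variable $\omega'$ is $V^{[M]}(\omega)-w$, so $\|P-P'\|_{\nu^{2M}}\ge r_M$. Lemma 2.1 now gives $r_{2M}^2\le r_M^2-\sigma(R,\varepsilon)$ whenever $r_M>\varepsilon$. Since $r_1<R$, this cannot happen $j$ times. □

**Lemma 2.3** (Lorentz [12]) *If all Banach limits of a bounded real sequence $(s_n)$ equal $s$, then $\frac1n\sum_{i<n}s_{k+i}\to s$ uniformly in $k$.*

**Lemma 2.4** (Cominetti, Soto and Vaisman [7]) *Let $T$ be a nonexpansive self-mapping of a convex set of diameter $D<\infty$ in any normed space. Then the iterates (1) satisfy*
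$$\|x_n-Tx_n\|\le D\Big(\pi\sum_{k<n}t_k(1-t_k)\Big)^{-1/2}.$$

On a convex graph, compositions and convex combinations of $G$-nonexpansive mappings are again $G$-nonexpansive. We use this without comment.

## 3 Main results

In Lemmas 3.1–3.3, $G$ is a convex graph on an arbitrary convex subset of some space $X_\nu$, and $\|\cdot\|$ denotes the seminorm. A one-point set $\Omega$ gives the case of $X$ itself.

A *zigzag of order $k\ge1$* from $x$ to $y$ is a sequence $\gamma=(v_0,\dots,v_{2k})$ with $v_0=x$, $v_{2k}=y$ and
$$(v_{2i},v_{2i+1})\in E(G),\qquad (v_{2i+2},v_{2i+1})\in E(G)\qquad(0\le i<k).$$
Inserting loops turns any path into a zigzag. For joined vertices $x,y$, define

$$\ell(\gamma)=\Big(2k\sum_{i=1}^{2k}\|v_i-v_{i-1}\|^2\Big)^{1/2},\qquad d(x,y)=\inf_\gamma\ell(\gamma), \tag{3}$$

where the infimum runs over zigzags of all orders from $x$ to $y$.

**Lemma 3.1** *Each component $C$ is convex, and $d$ is a pseudometric on it. For $x,y,x',y',c\in C$ the following hold.*

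(i) *$\|x-y\|\le d(x,y)$, and $d(Tx,Ty)\le d(x,y)$ for every $G$-nonexpansive $T$.*

(ii) *$d(tx+(1-t)c,\ ty+(1-t)c)\le t\,d(x,y)$ for $t\in[0,1]$.*

(iii) *$d(x,y)=2d\big(\frac{x+c}2,\frac{y+c}2\big)$.*

(iv) *If $d(x,y),d(x',y')<R$ and $\|(y-x)-(y'-x')\|>\varepsilon$, then*
$$d\Big(\frac{x+x'}2,\frac{y+y'}2\Big)^2\le\frac{d(x,y)^2+d(x',y')^2}2-\sigma(R,\varepsilon).$$

*Proof* The first part of (i) is the Cauchy–Schwarz inequality. The second holds because $T$ maps zigzags to zigzags without lengthening any edge.

Convex combinations of zigzags of equal order are zigzags. In particular, $t\gamma+(1-t)c$ is a zigzag, and $\ell(t\gamma+(1-t)c)=t\ell(\gamma)$. This proves (ii) and the convexity of $C$.

Next, the order of a zigzag $\gamma$ from $x$ to $y$ can be multiplied by any positive integer $m$ without changing $\ell(\gamma)$. To do so, concatenate the zigzags
$$\frac{\gamma+(m-1-j)x+jy}{m},\qquad j=0,\dots,m-1.$$

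Now let $\gamma,\gamma'$ be consecutive zigzags of orders $k,k'$. Their concatenation satisfies
$$\ell^2=(k+k')\Big(\frac{\ell(\gamma)^2}{k}+\frac{\ell(\gamma')^2}{k'}\Big).$$
By the preceding paragraph, $k/k'$ can be made any positive rational number. The infimum of the right-hand side is therefore $(\ell(\gamma)+\ell(\gamma'))^2$, which proves the triangle inequality. A reversed zigzag is a zigzag, so $d$ is symmetric.

In (iii), the inequality $\ge$ is (ii). For the converse, take $N\ge3$ and put
$$w_j=\frac{(N-1-j)x+c+jy}{N},\qquad 0\le j\le N-1.$$
By (ii), $d(x,w_0)\le d(x,c)/N$ and $d(w_{N-1},y)\le d(c,y)/N$. For $j\le N-2$, let $c_j=((N-2-j)x+jy)/(N-2)$. Then
$$w_j=\tfrac2N\cdot\tfrac{x+c}2+(1-\tfrac2N)c_j,\qquad w_{j+1}=\tfrac2N\cdot\tfrac{y+c}2+(1-\tfrac2N)c_j.$$
Hence $d(w_j,w_{j+1})\le\frac2Nd(\frac{x+c}2,\frac{y+c}2)$. Sum these inequalities and let $N\to\infty$.

For (iv), choose nearly optimal zigzags $\gamma$ from $x$ to $y$ and $\gamma'$ from $x'$ to $y'$, of the same order $k$, with $\ell(\gamma),\ell(\gamma')<R$. Regard $\dot\gamma=(2k(v_i-v_{i-1}))_i$ as a function on $\{1,\dots,2k\}\times\Omega$, with the uniform mean on the first factor. Its seminorm is $\ell(\gamma)$, and its average over $i$ is $y-x$. Thus $\|\dot\gamma-\dot\gamma'\|>\varepsilon$, and Lemma 2.1 applied to $\dot\gamma,\dot\gamma'$ gives (iv). □

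By (ii) and the triangle inequality, $d$ is jointly convex on $C\times C$, and

$$d(x,x+t(y-x))=t\,d(x,y)\qquad(0\le t\le1). \tag{4}$$

**Lemma 3.2** *Let $T$ be $G$-nonexpansive. If $d(x,y)<R$ and $d(x,y)^2-d(Tx,Ty)^2<4\sigma(R,\varepsilon)$, then*
$$\Big\|T\Big(\frac{x+y}2\Big)-\frac{Tx+Ty}2\Big\|\le\frac\varepsilon2.$$

*Proof* Put $c=T(\frac{x+y}2)$. Both $d(Tx,c)$ and $d(c,Ty)$ are at most $d(x,y)/2$. If the conclusion fails, then $\|(c-Tx)-(Ty-c)\|>\varepsilon$. Parts (iii) and (iv) of Lemma 3.1 then give
$$\frac{d(Tx,Ty)^2}4=d\Big(\frac{Tx+c}2,\frac{c+Ty}2\Big)^2\le\frac{d(x,y)^2}4-\sigma(R,\varepsilon),$$
a contradiction. □

Let $(S_n)_{n\ge0}$ be a sequence of $G$-nonexpansive mappings. An *orbit* is a sequence with $v_{n+1}=S_nv_n$. An *edge orbit* is a pair of orbits with $(a_n,b_n)\in E(G)$. Orbits start at time $0$ unless we say otherwise.

**Lemma 3.3** *Let $(a^i_n,b^i_n)$, $1\le i\le2^j$, be edge orbits, not necessarily distinct, whose initial points lie in one component. Let $\bar a_n,\bar b_n$ be their averages over $i$. For each $\varepsilon>0$ there is an edge orbit $(a_n,b_n)_{n\ge N}$, starting at some time $N$, such that $a_n$ is joined to $a_n^1$ and*
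$$\|a_n-\bar a_n\|\le\varepsilon,\qquad\|b_n-\bar b_n\|\le\varepsilon\qquad(n\ge N).$$
*Consequently, $\lim_n\|\bar b_n-\bar a_n\|$ exists.*

*Proof* We use induction on $j$, the case $j=0$ being trivial. Approximate the averages of the two halves of the family within $\varepsilon/2$ by edge orbits $(a'_n,b'_n)$ and $(a''_n,b''_n)$.

Once both are defined, $d(a'_n,a''_n)$ and $d(b'_n,b''_n)$ are finite and nonincreasing. Choose $R$ larger than these numbers. Then choose $N$ so that, at time $N$, their squares exceed their limits by less than $4\sigma(R,\varepsilon)$. The pair
$$(a_N,b_N)=\Big(\frac{a'_N+a''_N}2,\frac{b'_N+b''_N}2\Big)$$
is an edge in the required component. Apply Lemma 3.2 to $S_{n-1}\cdots S_N$. For all $n\ge N$, the orbits of $a_N$ and $b_N$ stay within $\varepsilon/2$ of $(a'_n+a''_n)/2$ and $(b'_n+b''_n)/2$, respectively. This completes the induction.

Since $\|b_n-a_n\|$ is nonincreasing, the upper and lower limits of $\|\bar b_n-\bar a_n\|$ differ by at most $4\varepsilon$. As $\varepsilon$ is arbitrary, they coincide. □

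We now return to a convex graph $G$ on $\zeta\subseteq X$. Fix a vertex $z$, with component $C$. For a mean $\nu$ on $\Omega$, define a convex graph $G_\nu$ in $X_\nu$ as follows:

- its vertices are the functions $V:\Omega\to C$ with $\sup_\omega d(V(\omega),z)<\infty$;
- $(V,V')$ is an edge if $(V(\omega),V'(\omega))\in E(G)$ for every $\omega$.

A $G$-nonexpansive mapping that fixes $z$ acts pointwise as a $G_\nu$-nonexpansive mapping.

Call $V$ *tied* if it is joined in $G_\nu$ to the constant function $z$. Constant functions with values in $C$ are tied. If $V$ is tied, so are its *coordinate copies* $(\omega_1,\dots,\omega_M)\mapsto V(\omega_i)$ in $G_{\nu^M}$.

Suppose that all $S_n$ fix $z$, and let $(v_m)$ be an orbit with $v_0\in C$. Then the function $m\mapsto v_m$ on $\mathbb N$ is tied. Indeed, take a zigzag from $z$ to $v_0$. The orbits of its vertices are $d$-bounded, and as functions of $m$ they form a zigzag in $G_\nu$.

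Put $W_n=S_{n-1}\cdots S_0$, with $W_0=I$. We call a mean $\nu$ on $\mathbb N$ *stationary* if it extends the ordinary limit and

$$\nu_m(W_nv_m)=\nu_m(v_m)\quad\text{for all }n\text{ and all orbits with }v_0\in C. \tag{5}$$

Here the subscript indicates the variable in which the barycenter is taken.

**Proposition 3.4** *Let the $G$-nonexpansive mappings $S_n$ fix $z$. Then each orbit starting in $C$ has the same barycenter for all stationary means.*

*Proof* Let $\nu,\nu'$ be stationary. First consider an edge orbit $(a_n,b_n)$ in $C$, and put
$$e_n=b_n-a_n,\qquad w=\nu_m(e_m),\qquad w'=\nu'_m(e_m).$$

*Step 1: for $t=2^{-l}$, $l\ge1$, the limit of $\|(1-t)w+te_n\|$ exists.*

The functions $m\mapsto a_m$ and $m\mapsto b_m$ are tied and form an edge of $G_\nu$. At time $n$, the orbit of this edge has the difference
$$V_n(m)=W_nb_m-W_na_m.$$
We have $\|V_n(m)\|\le\|e_0\|$, and $\nu V_n=w$ by (5). Given $\varepsilon>0$, Lemma 2.2 therefore provides a power of two $M$, independent of $n$, such that

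$$\|V_n^{[M]}-w\|_{\nu^M}\le\varepsilon\quad\text{for all }n. \tag{6}$$

In $G_{\nu^M}$, take each of the $M$ coordinate copies of this edge $2^l-1$ times, and take the constant edge $(a_0,b_0)$ exactly $M$ times. These $2^lM$ edges lie in the component of $z$. The average of their differences at time $n$ is $(1-t)V_n^{[M]}+te_n$.

By Lemma 3.3, the seminorm of this function converges. By (6), that seminorm differs from $\|(1-t)w+te_n\|$ by at most $\varepsilon$. Since $\varepsilon$ is arbitrary, Step 1 follows.

*Step 2: $w=w'$.*

The sequence $(e_n)$ is bounded, so (2) gives
$$\frac{\|w+t(e_n-w)\|^2-\|w\|^2}{2t}\longrightarrow\langle e_n-w,Jw\rangle\qquad(t\to0)$$
uniformly in $n$. By Step 1, $\langle e_n,Jw\rangle$ converges. Both means extend the limit, so $\langle w-w',Jw\rangle=0$. Exchanging the means gives $\langle w-w',Jw'\rangle=0$. Hence $w=w'$.

*Step 3: general orbits.*

Let $(v_n)$ be an orbit with $v_0\in C$, and follow a zigzag from $z$ to $v_0$ under the mappings $W_n$. This writes $v_n-z$ as a fixed finite signed sum of differences of edge orbits. Step 2 applies to each term. □

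**Proposition 3.5** *Let $T$ be $G$-nonexpansive with $Tz=z$. Let $V$ be tied, and suppose that $\nu(T^nV)=p$ for all $n\ge0$. Then there are $y_k\in\zeta$ with $y_k\to p$ and $Ty_k\to p$.*

*Proof* The functions $T^nV$ are uniformly bounded. Given $\varepsilon>0$, Lemma 2.2 provides a power of two $M$ with $\|(T^nV)^{[M]}-p\|_{\nu^M}\le\varepsilon$ for all $n$.

Apply Lemma 3.3 in $G_{\nu^M}$, with $S_n=T$, to the loops at the coordinate copies of $V$. Two consecutive terms of the resulting orbit give a function $Y$ with
$$\|Y-p\|_{\nu^M}\le2\varepsilon,\qquad\|TY-p\|_{\nu^M}\le2\varepsilon.$$
A mean is at least the infimum. Hence some value $y$ of $Y$ satisfies $\|y-p\|^2+\|Ty-p\|^2<9\varepsilon^2$. □

**Theorem 3.6** *Let $X$ be a uniformly convex Banach space with a Fréchet differentiable norm, and let $G$ be a convex graph on a closed convex set $\zeta\subseteq X$. Let $T:\zeta\to\zeta$ be $G$-nonexpansive, and let $x_0$ be joined to some $z\in F(T)$.*

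(a) *There is $p\in\zeta$ such that*
$$\frac1n\sum_{i=0}^{n-1}T^{k+i}x_0\rightharpoonup p\quad\text{uniformly in }k\ge0.$$

(b) *The Mann iterates (1) converge weakly to some $q\in\zeta$, and*

$$\|x_n-Tx_n\|\le d(x_n,Tx_n)\le2d(x_0,z)\Big(\pi\sum_{k<n}t_k(1-t_k)\Big)^{-1/2}. \tag{7}$$

(c) *The pairs $(p,p)$ and $(q,q)$ lie in the norm closure of $\{(y,Ty):y\in\zeta\}$. In particular, each limit is a fixed point if $T$ is continuous there.*

*Proof* Let $C$ be the component of $z$.

*Step 1: the ergodic means.*

Take $S_n=T$. Then $W_nv_m=v_{m+n}$ for every orbit, so every Banach limit is stationary. By Proposition 3.4, all Banach limits give $(T^mx_0)$ the same barycenter $p\in\zeta$. Lemma 2.3, applied to $\langle T^mx_0,\varphi\rangle$ for each $\varphi\in X^*$, proves (a). Proposition 3.5 with $V(m)=T^mx_0$ proves (c) for $p$.

*Step 2: on $C$, the metric $d$ is induced by a norm.*

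Let $x,y,x',y'\in C$ with $y-x=y'-x'$. Then $y+x'=y'+x$, so Lemma 3.1(iii) gives
$$d(x,y)=2d\Big(\frac{x+x'}2,\frac{y+x'}2\Big)=2d\Big(\frac{x'+x}2,\frac{y'+x}2\Big)=d(x',y').$$
Together with (4), this shows that
$$N(\lambda(y-x))=\lambda d(x,y)\qquad(\lambda\ge0,\ x,y\in C)$$
is well defined on the linear space $\bigcup_{\lambda\ge0}\lambda(C-C)$. It is symmetric and positively homogeneous. It is subadditive because $d$ is jointly convex, and $N\ge\|\cdot\|$. Thus $N$ is a norm.

The set $\{x\in C:d(x,z)\le d(x_0,z)\}$ is convex and $T$-invariant. After translation by $-z$, Lemma 2.4 applies to it in the norm $N$ and gives (7).

*Step 3: the Mann iterates.*

Take $S_n=(1-t_n)I+t_nT$. Estimate (7) holds for every starting point in $C$, so $d(v_m,Tv_m)\to0$ for every orbit in $C$. For $v\in C$, induction on $n$ gives
$$d(W_nv,v)\le n\,d(Tv,v),\qquad d(T^nv,v)\le n\,d(Tv,v).$$

By the first inequality, every mean extending the limit is stationary. Each weak cluster point of the bounded sequence $(x_m)$ is its barycenter for such a mean, namely the limit along a suitable free ultrafilter. Proposition 3.4 shows that there is only one weak cluster point $q$. This proves (b).

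By the second inequality, $T^nx_m\rightharpoonup q$ as $m\to\infty$, for every $n$. Proposition 3.5 with $V(m)=x_m$ proves (c) for $q$. □

For a continuous mapping on a bounded connected graph, no assumption on fixed points is needed. The existence argument adapts Edelstein's asymptotic centers [9].

**Corollary 3.7** *Let $X$ be as in Theorem 3.6, let $\zeta$ be bounded, closed and convex, and let $G$ be a connected convex graph on $\zeta$. If $T$ is continuous and $G$-nonexpansive, then from every starting point both the ergodic means and the Mann iterates (1) converge weakly to fixed points of $T$.*

*Proof* It suffices to find a fixed point. By continuity, we may replace $E(G)$ by its closure, which is weakly closed.

Fix $x\in\zeta$. The set $Z_k$ of endpoints of zigzags of order $k$ from $x$ is weakly compact, and $d(x,\cdot)\le2k\operatorname{diam}\zeta$ on it. These sets cover $\zeta$. By Baire's theorem, some $Z_k$ contains a relative neighborhood of a point $y_0\in\zeta$. Hence $y_0+t(\zeta-y_0)\subseteq Z_k$ for some $t\in(0,1]$, and (4) shows that $d$ is bounded.

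Put $r(y)=\limsup_nd(T^nx,y)^2$, so that $r(Ty)\le r(y)$. For $R>\sup d$, Lemma 3.1(iv) gives
$$r\Big(\frac{y+y'}2\Big)\le\frac{r(y)+r(y')}2-\sigma(R,\varepsilon)\quad\text{if }\|y-y'\|>\varepsilon.$$
Thus all minimizing sequences of $r$ converge in norm to one point $z\in\zeta$. If $(y_k)$ is minimizing, so is $(Ty_k)$. Continuity gives $Tz=z$. □

**Corollary 3.8** *Let $G$ be a convex graph on a closed convex subset of a Hilbert space. Let $\Lambda$ be $G$-$\kappa$-strictly pseudocontractive, and let $x_0$ be joined to a fixed point of $\Lambda$. If $0\le b_n\le1-\kappa$ and $\sum b_n(1-\kappa-b_n)=\infty$, then the sequence*
$$x_{n+1}=(1-b_n)x_n+b_n\Lambda x_n$$
*converges weakly. If $\Lambda$ is continuous, the limit belongs to $F(\Lambda)$.*

*Proof* The mapping $\widetilde\Lambda=\kappa I+(1-\kappa)\Lambda$ preserves edges. On every edge,
$$\|\widetilde\Lambda x-\widetilde\Lambda y\|^2=\kappa\|x-y\|^2+(1-\kappa)\|\Lambda x-\Lambda y\|^2-\kappa(1-\kappa)\|(I-\Lambda)x-(I-\Lambda)y\|^2\le\|x-y\|^2.$$
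Apply Theorem 3.6 to $\widetilde\Lambda$ with $t_n=b_n/(1-\kappa)$. □

For several uniformly continuous mappings, the same method reduces weak convergence of a multistep scheme to the vanishing of its residuals.

**Theorem 3.9** *Let $X$, $\zeta$ and $G$ be as in Theorem 3.6. Let $T_1,\dots,T_r$ be $G$-nonexpansive and uniformly continuous on bounded sets, with a common fixed point $z$ in a component $C$. Let each $S_n$ be obtained from $I,T_1,\dots,T_r$ by finitely many compositions and convex combinations. Suppose that every orbit $(v_n)$ starting in $C$ satisfies $\|v_n-T_iv_n\|\to0$ for all $i$. Then every such orbit converges weakly to a common fixed point of $T_1,\dots,T_r$.*

*Proof* The closed $d$-balls in $C$ centered at $z$ are bounded, convex and invariant under each $T_i$. Hence every mapping $W$ built as in the statement is uniformly continuous on them. Induction on the construction of $W$ gives $\|Wv_m-v_m\|\to0$ for every orbit in $C$.

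Taking $W=W_n$ shows that every mean extending the limit is stationary. As in Step 3 above, each orbit in $C$ converges weakly. Taking $W=T_i^n$ shows that Proposition 3.5 applies to $T_i$, so the limit is fixed by $T_i$. □

We can now determine when Algorithm 1 converges on general connected convex graphs. Call its data *admissible* if the following hold for $i=1,2$.

1. $G$ is a connected convex graph on a closed convex subset $\zeta$ of a Hilbert space, $x_0,y_0\in\zeta$, and $f,g:\zeta\to\zeta$ are $G$-contractions.
2. $T_i$ is $G$-nonexpansive, $\Lambda_i$ is $G$-$\kappa$-strictly pseudocontractive, and $0<b<1-\kappa$.
3. $A_i$ is $G$-$\alpha$-inverse strongly monotone, $0<\lambda_i<2\alpha$, and $U_i$ preserves edges.
4. $T_i,\Lambda_i,U_i$ are uniformly continuous on bounded sets, and $\mathfrak F_i=F(T_i)\cap F(\Lambda_i)\cap F(U_i)\ne\emptyset$.

Condition 3 makes $U_i$ a $G$-nonexpansive mapping. Its fixed points satisfy $\langle A_ix,y-x\rangle\ge0$ for all $y\in\zeta$, so they also solve the $G$-variational inequality considered in [16].

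**Theorem 3.10** *Let $\delta_n,\eta_n,\mu_n\ge\xi>0$ have sum one, and let $\alpha_n\in[0,1]$ tend to zero.*

(a) *If $\sum\alpha_n<\infty$, then for all admissible data the sequences $(x_n)$ and $(y_n)$ of Algorithm 1 converge weakly to points of $\mathfrak F_1$ and $\mathfrak F_2$, respectively.*

(b) *If $\sum\alpha_n=\infty$, then there are admissible data on $\mathbb R^2$, with a closed transitive graph, for which neither sequence converges.*

*Proof* (a) We treat $(x_n)$ and omit the index $1$. Fix $z\in\mathfrak F_1$ and $z'\in\mathfrak F_2$. Put
$$S_n=\delta_nI+\eta_nU+\mu_nB,\qquad L=(1-b)I+b\Lambda=(1-s)I+s\widetilde\Lambda,$$
where $s=b/(1-\kappa)\in(0,1)$.

*Step 1: every orbit of $(S_n)$, starting at any time, converges weakly to a point of $\mathfrak F_1$.*

The function $\psi=d(\cdot,z)^2$ is convex. Consider a convex combination $\sum_j\tau_ju_j$ with $d(u_1,z),d(u_2,z)<R$ and $\|u_1-u_2\|>\varepsilon$. Splitting off the midpoint of $u_1,u_2$ and using Lemma 3.1(iv), we get

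$$\psi\Big(\sum_j\tau_ju_j\Big)\le\sum_j\tau_j\psi(u_j)-2\min\{\tau_1,\tau_2\}\sigma(R,\varepsilon). \tag{8}$$

Along an orbit $(v_n)$, the numbers $\psi(v_n)$ decrease to a limit. Hence (8) gives $\|v_n-Uv_n\|\to0$ and $\|v_n-Bv_n\|\to0$. Moreover,
$$\psi(v_{n+1})\le(1-\mu_n)\psi(v_n)+\mu_n\psi(Lv_n)\le\psi(v_n),$$
so $\psi(v_n)-\psi(Lv_n)\to0$. A second use of (8) gives $\|v_n-\widetilde\Lambda v_n\|\to0$. Since $B=TL$, uniform continuity yields $\|v_n-Tv_n\|\to0$. Theorem 3.9, applied to $U,T,\widetilde\Lambda$, completes this step.

*Step 2: the viscosity terms are a summable perturbation.*

The outer projections in Algorithm 1 act as the identity, since $f,g$ take values in $\zeta$. With $\rho_n=\max\{d(x_n,z),d(y_n,z')\}$, convexity of $d$ gives
$$\rho_{n+1}\le\rho_n+\alpha_n\max\{d(f(z'),z),d(g(z),z')\}.$$
Thus $(\rho_n)$ is bounded. By Lemma 3.1(ii), there is a constant $K$ with
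$$d(x_{n+1},S_nx_n)\le\alpha_nd(f(y_n),Bx_n)\le K\alpha_n.$$

The orbit starting from $x_N$ at time $N$ therefore stays within $\varepsilon_N=K\sum_{n\ge N}\alpha_n$ of $(x_n)_{n\ge N}$. Let $p_N\in\mathfrak F_1$ be its weak limit. Every weak cluster point $q$ of $(x_n)$ satisfies $\|q-p_N\|\le\varepsilon_N$. Hence $q$ is unique and belongs to the closed set $\mathfrak F_1$.

(b) Let $\zeta=\mathbb R^2$, and draw an edge from $(s,t)$ to $(s',t')$ when $0\le t'-t\le s'-s$. This graph is convex, closed, transitive and connected.

Let $\mathcal H$ be the set of nondecreasing $1$-Lipschitz functions $h:\mathbb R\to\mathbb R$ with $h(0)=0$. It is a compact metric space under locally uniform convergence. For $h\in\mathcal H$, put

$$T_h(s,t)=(s-h(t),0). \tag{9}$$

Along an edge, the first coordinate of $T_h$ increases by an amount between $0$ and $s'-s$. So $T_h$ is $G$-nonexpansive. It is also Lipschitz and fixes the horizontal axis.

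Take $T_i=T_h$, $\Lambda_i=I$, $A_i=0$, $f=g\equiv(0,1)$ and $x_0=y_0=0$. These data are admissible, and $x_n=y_n=(s_n,t_n)$, where
$$t_{n+1}=(1-\mu_n)t_n+\mu_n\alpha_n,\qquad s_{n+1}=(1-\mu_n\alpha_n)s_n-\mu_n(1-\alpha_n)h(t_n).$$
The sequence $(t_n)$ does not depend on $h$ and tends to zero. Each $s_n$ depends continuously on $h$.

Suppose that $h(t)=\theta t$ near zero. For large $n$ we then have
$$s_{n+1}-\theta t_{n+1}+\theta=(1-\mu_n\alpha_n)(s_n-\theta t_n+\theta),$$
so $s_n\to-\theta$. For each of $\theta=0$ and $\theta=1$, such functions are dense in $\mathcal H$: replace $h'$ by $\theta$ on a short interval around zero. Therefore, for every $N$, the sets
$$\{h:s_n>-\tfrac13\text{ for some }n\ge N\},\qquad\{h:s_n<-\tfrac23\text{ for some }n\ge N\}$$
are open and dense. By Baire's theorem, some $h$ lies in all of them. For this $h$, the sequence $(s_n)$ diverges. □

## 4 Examples

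The first example shows that Theorem 3.6 does not reduce to the classical theorems by equivalent renorming.

**Example 4.1** In $\mathbb R\times\ell^2$, let $\zeta=\mathbb R\times\{x:0\le x_i\le2^{-i}\text{ for all }i\ge1\}$. Draw an edge from $(s,x)$ to $(s',x')$ when
$$x_i\le x'_i\ \text{ for all }i,\qquad s'-s\ge\sum_i(x'_i-x_i).$$
This convex graph is connected, since any two vertices have edges to a common vertex. The mapping $T(s,x)=(s-\sum_ix_i,\,0)$ is continuous and $G$-nonexpansive, and it fixes the origin.

Let $x$ have its first $n$ coordinates equal to $2^{-n}$ and the others zero. Then $\|T(0,x)\|=\sqrt n\,\|(0,x)\|$. So $T$ is not Lipschitz, and it is not quasi-nonexpansive for any equivalent norm.

The next example shows that neither convexity nor the path to a fixed point can be omitted.

**Example 4.2** Let $\zeta$ be the closed unit disc in $\mathbb C$, and let the edges be the loops and the pairs $(0,x)$. This graph is closed, transitive and connected, but not convex. The continuous mappings
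$$T(re^{i\theta})=re^{2i\theta},\qquad T'(re^{i\theta})=re^{i(\theta+\max\{r-1/2,\,0\})}$$
are $G$-nonexpansive and fix $0$.

Choose $\theta$ so that the binary expansion of $\theta/2\pi$ alternates between blocks $000\dots$ and $0101\dots$ of rapidly growing lengths. The ergodic means of $T$ at $e^{i\theta}$ then have both $1$ and $-1/2$ as cluster points.

For the Mann iterates of $T'$ with $t_n=1/2$ and $x_0=1$, put $\phi_n=|x_n|-1/2$. Each step multiplies the modulus by $\cos(\phi_n/2)$ and increases the argument by $\phi_n/2\le1/4$. Thus $\phi_{n+1}\ge\phi_n(1-\phi_n/8)>0$, which forces $\sum\phi_n=\infty$. The iterates wind around the disc of radius $1/2$ forever.

Both mappings are also $G$-nonexpansive for the convex graph consisting only of loops. There, these starting points are not joined to a fixed point.

Finally, without continuity the limit need not be fixed.

**Example 4.3** Let $\zeta=[0,1]^2$ and $C=\zeta\setminus\{(0,0)\}$. Let $E(G)$ consist of $C\times C$ and the loop at the origin; this set is convex. Define $T(s,t)=(s,t/2)$ on $C$ and $T(0,0)=(1,1)$. Then $T$ is $G$-nonexpansive, and $x_0=(0,1)$ is adjacent to the fixed point $(1,0)$. Both iterations converge to the origin, which is not fixed.

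## 5 Conclusion

In a uniformly convex space with a Fréchet differentiable norm, a convex graph and one undirected path to a fixed point suffice for weak convergence of the ergodic means and Mann iterates of a $G$-nonexpansive mapping. Continuity makes the limits fixed points. Three remarks describe the scope of these results.

1. The Property G, transitivity, symmetry and domination are not used. Preservation of edges is used throughout, including for the mappings $U_i$ in Theorem 3.10.
2. Weak convergence of the Mann iterates cannot be improved to strong convergence, even on the complete graph [10]. By Theorem 3.10(b), the viscosity term of Algorithm 1 does not repair this on general convex graphs.
3. The proof needs the Fréchet differentiability of the norm. We do not know whether Opial's condition can replace it.

## References

1. Alfuraidan, M.R.: Mann iteration process for monotone nonexpansive mappings with a graph. arXiv:1801.06646
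2. Baillon, J.-B.: Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. C. R. Acad. Sci. Paris Sér. A **280**, 1511–1514 (1975)
3. Bin Dehaish, B.A., Khamsi, M.A.: Mann iteration process for monotone nonexpansive mappings. Fixed Point Theory Appl. **2015**, 177 (2015)
4. Browder, F.E., Petryshyn, W.V.: Construction of fixed points of nonlinear mappings in Hilbert space. J. Math. Anal. Appl. **20**, 197–228 (1967)
5. Bruck, R.E.: A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces. Israel J. Math. **32**, 107–116 (1979)
6. Capraro, V., Fritz, T.: On the axiomatization of convex subsets of Banach spaces. Proc. Am. Math. Soc. **141**, 2127–2135 (2013)
7. Cominetti, R., Soto, J.A., Vaisman, J.: On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. Israel J. Math. **199**, 757–772 (2014)
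8. Day, M.M.: Some more uniformly convex spaces. Bull. Am. Math. Soc. **47**, 504–507 (1941)
9. Edelstein, M.: The construction of an asymptotic center with a fixed-point property. Bull. Am. Math. Soc. **78**, 206–208 (1972)
10. Genel, A., Lindenstrauss, J.: An example concerning fixed points. Israel J. Math. **22**, 81–86 (1975)
11. Jachymski, J.: The contraction principle for mappings on a metric space with a graph. Proc. Am. Math. Soc. **136**, 1359–1373 (2008)
12. Lorentz, G.G.: A contribution to the theory of divergent sequences. Acta Math. **80**, 167–190 (1948)
13. Marino, G., Xu, H.K.: Weak and strong convergence theorems for strict pseudo-contractions in Hilbert spaces. J. Math. Anal. Appl. **329**, 336–346 (2007)
14. Reich, S.: Weak convergence theorems for nonexpansive mappings in Banach spaces. J. Math. Anal. Appl. **67**, 274–276 (1979)
15. Shukla, R., Wiśnicki, A.: Iterative methods for monotone nonexpansive mappings in uniformly convex spaces. Adv. Nonlinear Anal. **10**, 1061–1070 (2021)
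16. Sripattanet, A., Kangtunyakarn, A.: Approximation of G-variational inequality problems and fixed-point problems of G-κ-strictly pseudocontractive mappings by an intermixed method endowed with a graph. J. Inequal. Appl. (2023). doi:10.1186/s13660-023-02975-5
17. Takahashi, W.: A nonlinear ergodic theorem for an amenable semigroup of nonexpansive mappings in a Hilbert space. Proc. Am. Math. Soc. **81**, 253–256 (1981)
18. Tiammee, J., Kaewkhao, A., Suantai, S.: On Browder's convergence theorem and Halpern iteration process for G-nonexpansive mappings in Hilbert spaces endowed with graphs. Fixed Point Theory Appl. **2015**, 187 (2015)
19. Tripak, O.: Common fixed points of G-nonexpansive mappings on Banach spaces with a graph. Fixed Point Theory Appl. **2016**, 87 (2016)
20. Xu, H.K.: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127–1138 (1991)
21. Yambangwai, D., Aunruean, S., Thianwan, T.: A new modified three-step iteration method for G-nonexpansive mappings in Banach spaces with a graph. Numer. Algorithms **84**, 537–565 (2020)
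22. Yao, Z., Kang, S.M., Li, H.J.: An intermixed algorithm for strict pseudo-contractions in Hilbert spaces. Fixed Point Theory Appl. **2015**, 206 (2015)
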